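# Comparing many small samples by penalized logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** The density ratio model is studied for $m$ strata of fixed size, each with its own unknown exponential tilt. The strata share an unknown baseline distribution and, possibly, treatment effects. Empirical likelihood can be inconsistent in this setting, even when penalized. We show that logistic regression of the observed strata against reshuffled ones, followed by one ridge step, estimates the treatment effects and the whole baseline distribution at rate $m^{-1/2}$. The estimator is asymptotically normal for fixed tilts and attains the semiparametric information bound for random tilts. We assume bounded tilts, light tails and nonsingular information. No smoothness is required of the baseline, which may be discrete, continuous or neither. For normal matched pairs, the gain over conditional logistic regression is unbounded.

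## 1. Introduction

The density ratio model relates several unknown distributions by exponential tilting. Let $h$ be a known function with values in $\mathbb R^d$, and let $G$ be the distribution of $Z=h(X)$ in a reference population. In any other population $Z$ has a distribution of the form

$$
G_\beta(dz)=\exp\{\beta'z-K(\beta)\}\,G(dz),\qquad K(\beta)=\log\int e^{\beta'z}\,dG(z).
$$

For two samples this is the retrospective form of logistic regression, see Anderson (1979) and Qin and Zhang (1997). Fokianos (2008) penalized its empirical likelihood in order to handle small samples, although his theory lets both sample sizes tend to infinity. He proposed extending the method to the semiparametric analysis of variance of Fokianos et al. (2001), including estimation of the baseline and its functionals.

We study this problem when every sample stays small. Consider independent observations

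$$
Z_{ij}\sim G_{\beta_i+C_j\gamma},\qquad i=1,\dots,m,\quad j=1,\dots,k, \tag{1}
$$

where $k$ is fixed and $m\to\infty$. The baseline $G$, the stratum tilts $\beta_i\in\mathbb R^d$ and the treatment effect $\gamma\in\mathbb R^p$ are unknown. The $d\times p$ matrices $C_j$ are known, with $\sum_jC_j=0$ and $\sum_jC_j'C_j$ nonsingular. The case $p=0$ is the one-way layout, while $k=2$ and $C_1=-C_2=I/2$ give the matched two-sample problem. Since $G$ is determined only up to a tilt, we take the member of its family with mean zero. Shifting $h$ gives any other reference mean.

Model (1) is an incidental parameter problem (Neyman and Scott, 1948) whose common parameter is infinite dimensional. Existing theory covers each of these difficulties separately.

For parametric $G$, conditioning on the stratum totals gives efficient estimators, see Andersen (1970), Lindsay (1983) and van der Vaart (1988). This has no direct empirical likelihood version, because for continuous data a total determines which of the observed points were summed.

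For nonparametric $G$, Chen and Liu (2013, 2019) and Zhang and Chen (2023) keep the number of samples fixed, and Qiu et al. (2020) let the training samples grow. Rathouz and Gao (2009) and Luo and Tsai (2012) model the tilts by finitely many parameters. Conditioning on the unordered stratum, as in Kalbfleisch (1978) and Liang and Qin (2000), estimates $\gamma$ but gives no estimate of $G$. To our knowledge, neither a $\sqrt m$-consistent estimator of an unrestricted $G$ nor an efficient estimator of $\gamma$ has been available for (1).

We obtain both from a single fit. Section 2 develops the method. Section 3 establishes asymptotic normality, efficiency and weak convergence of the estimated distribution function. Section 4 verifies the conditions in examples and quantifies the gain in efficiency. Proofs are in the appendix.

## 2. Penalized likelihood inference

Write $\mu g=\int g\,d\mu$. For a stratum $\mathbf z=(z_1,\dots,z_k)$ and a function $b$, put

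$$
T=\sum_jz_j,\qquad D=\sum_jC_j'z_j,\qquad S_b=\sum_jb(z_j).
$$

Let $\hat P$ be the empirical distribution of the strata $\mathbf Z_i$, and $\hat F$ that of the pooled observations.

Penalizing the individual tilts does not solve the problem. Take $p=0$, $d=1$ and all $\beta_i=0$, and let $G$ have bounded support containing at least three points. With penalty $\lambda_0\sum_i\beta_i^2$ and fixed $\lambda_0>0$, the empirical likelihood equations are

$$
\hat F=m^{-1}\sum_i\check G_{\check\beta_i},\qquad k\check K'(\check\beta_i)+2\lambda_0\check\beta_i=T_i .
$$

If $\check G$ converged to a tilt of $G$, then $\check\beta_i$ would approach a strictly increasing function of $T_i$. Hence $G$ would be a nondegenerate mixture of its own tilts. The density of such a mixture with respect to $G$ is strictly convex, so it cannot equal one at three points.

We average over the tilts instead. For a distribution $\Pi$ on $\mathbb R^d$, define

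$$
M(t)=\int e^{\beta't-\sum_jK(\beta+C_j\gamma)}d\Pi(\beta),\qquad
\frac1{w(z)}=\frac1k\sum_j\int e^{(\beta+C_j\gamma)'z-K(\beta+C_j\gamma)}d\Pi(\beta).
$$

A stratum whose tilt is drawn from $\Pi$ has law $P=M(T)e^{\gamma'D}G^k$. A randomly chosen member of it has law $F=G/w$. Therefore

$$
\log\frac{dP}{dF^k}=S_{\log w}+\log M(T)+\gamma'D. \tag{2}
$$

Thus observed strata, and artificial strata drawn from the pooled data, follow a *two-sample* density ratio model. The functions $\log w$ and $\log M$ are analytic however rough $G$ is, and $G$ is recovered as $wF$. Contrasting data with a reshuffled copy is a familiar device, see Hastie et al. (2009, Sec. 14.2.4).

The tuning constants depend on $m$ only:

$$
R_m=(\log\log m)^{1/4},\qquad \rho=R_m^{-3}\log m,\qquad \lambda=m^{-1/R_m},\qquad s=\lceil m^{1/10}\rceil .
$$

Set aside $s$ auxiliary strata $\mathbf Z_l^*$, with totals $T_l^*$. Since $s=o(m)$, we continue to write $m$ for the number of remaining strata, from which $\hat P$ and $\hat F$ are computed. Let $W=[-\rho,\rho]^d$. Let $q$ be the vector of tensor Chebyshev polynomials on the cube $kW$ with degree at most $\lceil\log^2m\rceil$ in each coordinate.

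**Step 1: logistic regression.** Maximize

$$
-\hat P\{1_{W^k}\log(1+e^{-u})\}-\hat F^k\{1_{W^k}\log(1+e^{u})\},\qquad u=S_b+a(T)+g'D. \tag{3}
$$

Here $|g|\le R_m$, and $a,b$ range over the span of $q$ subject to $|a(t)|,|b(t)|\le R_m(1+|t|)$ on $kW$. This is a concave problem on a compact convex set. Denote a solution by $(\tilde b,\tilde a,\tilde\gamma)$ and the fitted function by $\tilde u$.

**Step 2: ridge correction.** Put

$$
V_1=\frac Im+\sum_{l=1}^s1_W(Z^*_{l1})\,q(Z^*_{l1})q(Z^*_{l1})',\qquad
V_2=\frac Im+\sum_{l=1}^s1_{W^k}(\mathbf Z_l^*)\,q(T_l^*)q(T_l^*)',
$$

and define the regions of low leverage

$$
E_1=\{z\in W:q(z)'V_1^{-1}q(z)\le1\},\qquad E_2=\{t\in kW:q(t)'V_2^{-1}q(t)\le1\}.
$$

Let $E=\{\mathbf z\in E_1^k:T\in E_2\}$. Let $\chi$ be the Hilbert space feature map of the Gaussian kernel, so that $\langle\chi(t),\chi(t')\rangle=e^{-|t-t'|^2}$. Define

$$
\phi_i=1_{E_i}\big(\sqrt s\,V_i^{-1/2}q,\ \chi\big),\qquad
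\Phi^0=\big(S_{\phi_1},\ \phi_2(T),\ D\big),\qquad \Phi=1_E\Phi^0 .
$$

With $\hat\Sigma=\hat P(\Phi\otimes\Phi)$, compute

$$
\hat\theta=(\hat\theta_1,\hat\theta_2,\hat\theta_3)=(\hat\Sigma+\lambda)^{-1}\{\hat P\Phi-\hat F^k(e^{\tilde u}\Phi)\}. \tag{4}
$$

This is one scoring step for $\hat P(1_Eu)-\hat F^k(1_Ee^u)-\lambda\|\theta\|^2/2$, with $u=\tilde u+\langle\theta,\Phi\rangle$. That criterion is the limiting form of the ridge logistic likelihood when controls greatly outnumber cases, compare Owen (2007).

**Step 3: normalization.** Set $\hat\gamma=\tilde\gamma+\hat\theta_3$ and

$$
\hat\mu(dz)=1_W(z)\exp\{\tilde b(z)+\langle\hat\theta_1,\phi_1(z)\rangle\}\hat F(dz).
$$

The estimator $\hat G$ is the exponential tilt of $\hat\mu$ with mass one and mean zero.

The two blocks of $\phi_i$ have different roles. The polynomial block represents the error of Step 1 with a small coefficient vector, whatever the support of $G$. This makes the ridge bias negligible. The Gaussian block approximates the influence function. No rate is needed for that approximation, which is why no smoothness is needed. Related kernel corrections appear in Hirshberg and Wager (2021) and Cho et al. (2024).

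## 3. Main results

Let $\mathcal A$ denote the affine functions on $\mathbb R^d$. We use three conditions.

* **(C1)** $G$ has mean zero and nonsingular covariance, and $\int\exp\{c_0|z|\log(1+|z|)\}dG<\infty$ for some $c_0>0$.
* **(C2)** The sequence $(\beta_i)$ is bounded, and the empirical distribution $\Pi_m$ of $\beta_1,\dots,\beta_m$ converges weakly to some $\Pi$.
* **(C3)** With $P$ and $F$ formed from this $\Pi$, there is $\kappa>0$ such that
$$
\mathrm E_P\mathrm{Var}(S_b\mid T)\ge\kappa\min_{A\in\mathcal A}F(b-A)^2\qquad\text{for all }b\in L^2(F).
$$

The left side of (C3) is the conditional Fisher information for a perturbation of $G$ in direction $b$. The condition says that this information is nonsingular apart from the tilts. It is related to the maximal correlation of partial sums studied by Dembo et al. (2001).

We estimate $c'\gamma+Gf$, where $c\in\mathbb R^p$ and $f$ is measurable and of exponential growth, meaning $|f(z)|\le Ce^{C|z|}$ for some $C$. Let $f^\perp$ be the residual of $f$ after projection onto $\mathcal A$ in $L^2(G)$. Let $\mathcal U$ be the space of functions $S_b+a(T)+g'D$ with $b\in L^2(F)$, $a(T)\in L^2(P)$ and $g\in\mathbb R^p$.

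**Lemma 3.1** *Assume (C1)–(C3). For each $(c,f)$ there is a unique $\psi=\psi_{c,f}\in\mathcal U$ such that*

$$
P\big[\psi\,\{S_b+a(T)+g'D\}\big]=G(f^\perp b)+c'g \tag{5}
$$

*for all such $b,a,g$. It is linear in $(c,f)$. There are $\nu>2$ and $C<\infty$, not depending on $(c,f)$, for which*

$$
\|\psi\|_{L^\nu(P)}\le C\big(|c|+\|f\|_{L^{2\nu}(G)}\big).
$$

*Moreover $P\psi_{c,0}^2=c'I_*^{-1}c$, where $I_*$ is the positive definite matrix given by $g'I_*g=\inf_{a,b}P\{g'D-S_b-a(T)\}^2$.*

The main theorem treats the tilts as fixed unknown constants.

**Theorem 3.1** *Suppose that model (1) and (C1)–(C3) hold. Then $\hat G$ exists with probability tending to one, and for every $(c,f)$,*

$$
\sqrt m\,\{c'(\hat\gamma-\gamma)+\hat Gf-Gf\}=\frac1{\sqrt m}\sum_{i=1}^m\psi_{c,f}(\mathbf Z_i)+o_p(1)\ \to\ \mathcal N(0,P\psi_{c,f}^2)
$$

*in distribution. The variance is consistently estimated by $\langle\hat\ell,(\hat\Sigma+\lambda)^{-1}\hat\ell\rangle$, where $\hat\ell=(\hat G(\hat f^\perp\phi_1),0,c)$ and $\hat f^\perp$ is the residual of $f$ in $L^2(\hat G)$.*

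In particular, let $\hat\Omega$ be the last $p\times p$ block of $(\hat\Sigma+\lambda)^{-1}$. The Wald statistic $m(\hat\gamma-\gamma)'\hat\Omega^{-1}(\hat\gamma-\gamma)$ is asymptotically chi-square with $p$ degrees of freedom.

Efficiency is stated in the mixture formulation of Kiefer and Wolfowitz (1956).

**Theorem 3.2** *Let the tilts be independent draws from an unknown $\Pi$ whose support is compact and has an interior point. Assume (C1) and (C3). Then $\psi_{c,f}$ is the efficient influence function for $c'\gamma+Gf$, and $c'\hat\gamma+\hat Gf$ is regular and asymptotically efficient.*

**Remark 3.1** Nonsingular information is unavoidable in the following sense. Let $Z$ be bounded, let $\Pi$ be as in Theorem 3.2, and suppose that (C3) fails. Then there are $b_n\perp\mathcal A$ of unit norm in $L^2(G)$ with $\mathrm E_P\mathrm{Var}(S_{b_n}\mid T)\to0$. By the uniform boundedness principle and the tangent space computed in the appendix, some $f\in L^2(G)$ has an infinite information bound.

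**Remark 3.2** Condition (C1) excludes, for instance, a normal baseline with $h(x)=(x,x^2)'$. One may then retain only the strata lying wholly in a fixed bounded set. Given the selection, these follow (1) with a truncated baseline, and the results apply to them under the same conditions. Efficiency relative to the full data is not claimed in that case.

The last result concerns the distribution function. Put $f_x(z)=I(z\le x)$, with the inequality read coordinatewise.

**Theorem 3.3** *Under the conditions of Theorem 3.1, the process $\sqrt m(\hat Gf_x-Gf_x)$ converges weakly in $\ell^\infty(\mathbb R^d)$, jointly with $\sqrt m(\hat\gamma-\gamma)$. Its limit is a tight centered Gaussian process with covariance $P(\psi_{0,f_x}\psi_{0,f_y})$.*

## 4. Examples

The conditions hold on large classes of rough baselines.

**Proposition 4.1** *Suppose that $G$ has mean zero and that $dG/dG^\circ$ is bounded away from zero and infinity, where $G^\circ$ is a translate of one of the following:*

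1. *a nonsingular normal distribution on $\mathbb R^d$, with $k\ge2$;*
2. *a Poisson distribution, with $k\ge2$;*
3. *the law of $(X,\dots,X^d)'$ for $X$ uniform on an interval, with $k\ge d+1$.*

*Then (C1) and (C3) hold for every $\gamma$ and every compactly supported $\Pi$. In the third case (C3) fails if $k\le d$.*

The first case contains the lognormal example of Fokianos (2008), where $h(x)=\log x$. There, samples of size two suffice for efficient estimation of the entire baseline.

Consider next matched pairs, with $d=p=1$ and $C_1=-C_2=1/2$. Conditioning on the unordered pair gives conditional logistic regression, with information $I_c=\mathrm E\{D^2\operatorname{sech}^2(\gamma D)\}$. At $\gamma=0$, symmetry gives $I_*=I_c$. Elsewhere the loss from conditioning can be arbitrarily large.

**Proposition 4.2** *For matched pairs with standard normal $G$ and any compactly supported $\Pi$,*

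$$
I_*/I_c\ \ge\ \max\big(1,\ \tfrac12e^{\gamma^2/8}\big).
$$

By Theorem 3.1, $\hat\gamma$ realizes this gain without using the normality of $G$.

## 5. Conclusions

The density ratio model admits efficient inference even when no sample is large. Averaging over the tilts turns the problem into a comparison of two samples with an analytic density ratio. One penalized fit then estimates the treatment effects and the functionals of the baseline efficiently.

The tuning constants were chosen for the proofs, and finite sample performance has not been examined. Unbounded tilts, designs that vary between strata and an unknown $h$ remain open.

## Appendix

Throughout, $C$ denotes a constant that may change. Let $R\ge1$ bound the tilts. Uniformly over mixing distributions on $\{|\beta|\le R\}$,

$$
|\log M(t)|+|\log w(t)|\le C(1+|t|). \tag{6}
$$

By (C1), the corresponding $P$ and $F$ have uniformly bounded exponential moments of each order.

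Define $\Gamma g(z)=\mathrm E_P\{g(\mathbf Z)\mid Z_J=z\}$, where $J$ is an independent uniform index. Then $\Gamma$ is a contraction from $L^r(P)$ to $L^r(F)$ for $1\le r\le\infty$, and

$$
P(gS_b)=kF(b\,\Gamma g). \tag{7}
$$

### Proof of Lemma 3.1

Since $S_b+a(T)$ is symmetric, conditioning on the unordered stratum gives

$$
P\{S_b+a(T)+g'D\}^2\ge \mathrm E\,\mathrm{Var}(g'D\mid\text{unordered stratum})\ge|g|^2/C. \tag{8}
$$

For the last inequality, suppose that the middle quadratic form vanishes at $g$. Swapping $z_j$ and $z_l$ shows that $(C_jg-C_lg)'(z_j-z_l)=0$ almost everywhere. By (C1) the $C_jg$ are all equal, so $g=0$.

Put $\mathcal Ib=\Gamma\{S_b-\mathrm E(S_b\mid T)\}$. This operator is bounded on $L^4(F)$, is self-adjoint on $L^2(F)$, and vanishes on $\mathcal A$. By (7) and (C3), its spectrum on $\mathcal A^\perp$ lies in $[\kappa/k,k]$.

Let $Q$ be the projection onto $\mathcal A^\perp$ in $L^2(F)$. Then $B=Q-\mathcal I/k$ has norm less than one on $L^2(F)$ and finite norm on $L^4(F)$. By the Riesz–Thorin theorem, its norm on $L^\nu(F)$ is less than one for some $\nu>2$. This device is due to Meyers (1963).

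For $y\in\mathcal A^\perp\cap L^\nu(F)$, the series $b_y=k^{-1}\sum_{n\ge0}B^ny$ therefore solves $\mathcal Ib_y=y$. The function $\Psi[y]=S_{b_y}-\mathrm E(S_{b_y}\mid T)$ satisfies

$$
\|\Psi[y]\|_\nu\le C\|y\|_\nu,\qquad P\big[\Psi[y]\{S_b+a(T)\}\big]=kF(by).
$$

Both $wf^\perp$ and the coordinates of $\Gamma\{D-\mathrm E(D\mid T)\}$ lie in $\mathcal A^\perp\cap L^\nu(F)$. Define

$$
\psi^0=\Psi[wf^\perp/k],\qquad D_*=D-\mathrm E(D\mid T)-\Psi\big[\Gamma\{D-\mathrm E(D\mid T)\}\big].
$$

The vector $D_*$ is orthogonal to every $S_b+a(T)$. Hence $I_*=P(D_*D_*')$, and this is positive definite by (8). The function

$$
\psi=\psi^0+\{c-P(\psi^0D)\}'I_*^{-1}D_*
$$

satisfies (5) and has the stated variance when $f=0$. The moment bound follows from $\|wf^\perp\|_{L^\nu(F)}\le C\|f\|_{L^{2\nu}(G)}$, which holds by (6) and the Cauchy–Schwarz inequality. The difference of two solutions is orthogonal to itself, which gives uniqueness. ∎

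### Proof of Theorem 3.1

Let $M_m,w_m,P_m,F_m,\Gamma_m$ be formed from $\Pi_m$. Then $\mathrm E\hat P=P_m$ and $\mathrm E\hat F=F_m$. Put $r_m=dP_m/dF_m^k$ and $\Lambda=R_m\rho$.

Write $A\lesssim B$ if, for some $C$, we have $A\le e^{C\Lambda}B$ with probability tending to one. Powers of $\log m$, the factors $e^{C\rho}$ and all $O_p(1)$ variables are $\lesssim1$. For every $C$,

$$
e^{C\Lambda}\lambda^{1/2}\to0,\qquad e^{C\Lambda}/\lambda=m^{o(1)}. \tag{9}
$$

Since $\rho\log\rho\sim R_m\log m$, condition (C1) makes $G(e^{C|z|}1_{W^c})$ smaller than every negative power of $m$. In particular, all observations lie in $W$ with probability tending to one. On $W$, the density ratios among $G$, $F$, $F_m$ and the laws of the observations are $\lesssim1$. The same holds on $W^k$ for $P$, $P_m$ and the laws of the strata.

*(a) Two tools.* Let $g$ be a fixed bounded function that vanishes off $W^k$, with values in a separable Hilbert space. Then

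$$
\hat Pg-\hat F^k(r_mg)=(\hat P-P_m)(g-S_{\Gamma_mg})+\mathrm{rem},\qquad
\mathrm E\|\mathrm{rem}\|^2\le e^{C\Lambda}m^{-2}\sup\|g\|^2. \tag{10}
$$

The first term on the right has second moment at most $CP_m\|g\|^2/m$.

To prove (10), write $\hat F-F_m$ as the average of $m$ independent centered signed measures, each of total variation at most two, and expand $\hat F^k$. The constant term is $P_mg$. By (7), the linear term is $(\hat P-P_m)S_{\Gamma_mg}$. The second moment of a term of order $j\ge2$ is $m^{-2j}$ times a sum over $2j$ indices. A summand vanishes unless every index is repeated, so only $O(m^j)$ summands remain. This gives the bound on the remainder.

Next, let $e_1,\dots,e_n$ be orthonormal in $L^2(\mu)$, and let $L$ be a random linear map on their span. Simultaneously for all $v$ in the span,

$$
\|Lv\|^2\le\mu(v^2)\sum_l\|Le_l\|^2. \tag{11}
$$

We apply this with $n$ bounded by a power of $\log m$, and bound the sum by Markov's inequality. In particular, on such a space an empirical mean square is uniformly $\lesssim$ the corresponding population mean square.

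*(b) The initial fit.* For real $t,y$ with $|y|\le1/R$,

$$
\cos(1)M_m(t)\le\operatorname{Re}M_m(t+iy)\le|M_m(t+iy)|\le M_m(t).
$$

Thus $\log M_m$ is analytic on a tube of fixed width, where its modulus is at most $C(1+|t|)$. The same argument applies to $\log w_m$.

The tube contains a product of Bernstein ellipses for $kW$ with parameter $1+1/(C\rho)$. So the Chebyshev truncations $a^*$ of $\log M_m$ and $b^*$ of $\log w_m$ have uniform error at most

$$
C\rho^{d+1}\exp\{-\log^2m/(C\rho)\}\le m^{-2}
$$

for large $m$. They are feasible in Step 1. By (2), $u^*=S_{b^*}+a^*(T)+\gamma'D$ equals $\log r_m+O(m^{-2})$ on $W^k$.

Let $\delta=1_{W^k}(\tilde u-u^*)$. Then $|\delta|\le C\Lambda$. Its coefficients are $\lesssim1$, since a Chebyshev coefficient is at most $2^d$ times the supremum of the polynomial. On the feasible set the logistic loss has curvature at least $e^{-C\Lambda}$. Comparing (3) at $\tilde u$ and $u^*$ gives, with $g=\delta/(1+r_m)$,

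$$
\hat P\delta^2\lesssim|\hat Pg-\hat F^k(r_mg)|+m^{-2}\lesssim(P_m\delta^2/m)^{1/2}+m^{-1}.
$$

Here (11) bounds the linear term of (10), and the remainder is bounded one coefficient at a time.

For a fixed $\delta$, Chernoff's inequality gives

$$
\Pr(\hat P\delta^2<P_m\delta^2/2)\le\exp\{-mP_m\delta^2/(C\Lambda^2)\}.
$$

The possible $\delta$ have a uniform $m^{-1}$-net whose log cardinality is at most a power of $\log m$. A union bound gives $P_m\delta^2\lesssim\hat P\delta^2+m^{-1}$ uniformly. Hence $P_m\delta^2\lesssim m^{-1}$.

Put $b_0=b^*-\tilde b$, $a_0=a^*-\tilde a$ and $\gamma_0=\gamma-\tilde\gamma$. The tail bound yields

$$
P\{S_{b_01_W}+(a_01_{kW})(T)+\gamma_0'D\}^2\lesssim m^{-1}.
$$

By (8), $|\gamma_0|^2\lesssim m^{-1}$. Condition (C3) then gives $F(b_01_W-A)^2\lesssim m^{-1}$, where $A$ is the projection of $b_01_W$ onto $\mathcal A$. The coefficients of $A$ are $O(R_m)$, because $\|b_01_W\|_{L^2(F)}\le CR_m$.

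Add $A$ to $\tilde b$, and subtract from $\tilde a$ the affine function of $T$ that equals $S_A$. This changes none of $\tilde u,\hat\theta,\hat\gamma,\hat G$. We may therefore assume that

$$
F_m(1_Wb_0^2)+P_m\{1_{W^k}a_0(T)^2\}+|\gamma_0|^2\lesssim m^{-1},\qquad \sup_{kW}(|a_0|+|b_0|)\le C\Lambda. \tag{12}
$$

*(c) The features.* Let $V_1^{(l)}$ be the version of $V_1$ based on the first $l$ auxiliary strata, and put

$$
y_l(z)=1_W(z)\min\{1,\ q(z)'(V_1^{(l)})^{-1}q(z)\}.
$$

The determinant formula for rank one updates gives

$$
\sum_{l=1}^sy_{l-1}(Z^*_{l1})\le2\log\det(mV_1)\le2\dim(q)\log(1+ms),
$$

as in Abbasi-Yadkori et al. (2011, Lemma 11). Now $y_s\le y_{l-1}$, and $Z_{l1}^*$ is independent of $y_{l-1}$. Taking expectations shows that $F_my_s\lesssim1/s$.

We have $y_s=1$ on $W\setminus E_1$, and $\|\phi_1\|^2=sy_s+1$ on $E_1$. Together with the same argument for $V_2$, this yields

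$$
F_m(E_1^c)+P_m(E^c)\lesssim s^{-1},\qquad F_m\|\phi_1\|^2+P_m\|\Phi^0\|^2\lesssim1,\qquad \sup\|\Phi\|^2\le Cs. \tag{13}
$$

Write $b_0=c_1'q$ and $a_0=c_2'q$. Define $\theta_{0i}=(s^{-1/2}V_i^{1/2}c_i,0)$ for $i=1,2$, and $\theta_{03}=\gamma_0$. Then

$$
b_0=\langle\theta_{01},\phi_1\rangle\ \text{ on }E_1,\qquad u^*-\tilde u=\langle\theta_0,\Phi\rangle\ \text{ on }E.
$$

The squared norm $\|\theta_{01}\|^2$ is $|c_1|^2/(ms)$ plus the auxiliary mean square of $1_Wb_0$, and similarly for $\theta_{02}$. So (11) and (12) give

$$
\|\theta_0\|\lesssim m^{-1/2}. \tag{14}
$$

From now on we condition on the auxiliary strata. We work on an event of probability tending to one on which (13) and the auxiliary instances of (11) hold with fixed constants. The features are then nonrandom.

*(d) The ridge step.* Put

$$
\Sigma=P_m(\Phi\otimes\Phi),\qquad \Delta=(\hat P-P_m)(\Phi-S_{\Gamma_m\Phi}).
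$$

Then $\|\Sigma\|\lesssim1$ and $\|\Delta\|\lesssim m^{-1/2}$. By (10) and (13), both $\hat\Sigma$ and $\hat F^k(r_m\Phi\otimes\Phi)$ differ from $\Sigma$ by $\lesssim sm^{-1/2}$ in Hilbert–Schmidt norm.

On $E$, the function $e^{\tilde u}$ differs from $r_m(1-\langle\theta_0,\Phi\rangle)$ by $\lesssim s/m$. Hence, by (10),

$$
\|\hat P\Phi-\hat F^k(e^{\tilde u}\Phi)-\Delta-\Sigma\theta_0\|\lesssim s^{3/2}/m.
$$

Inserting this in (4), and using (9) and the resolvent identity, gives

$$
\hat\theta-\theta_0=(\Sigma+\lambda)^{-1}(\Delta-\lambda\theta_0)+O_p(m^{-4/5}),\qquad
\|\hat\theta-\theta_0\|\lesssim\lambda^{-1}m^{-1/2}. \tag{15}
$$

*(e) The fitted distribution.* On $E_1$ the weight defining $\hat\mu$ is

$$
w_m\exp\{\langle\hat\theta_1-\theta_{01},\phi_1\rangle+O(m^{-2})\},
$$

and the exponent is uniformly $O_p(m^{-2/5})$. On $W\setminus E_1$ the weight differs from $w_m$ by $\lesssim|b_0|+m^{-2}$. By the Cauchy–Schwarz inequality and (11)–(13),

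$$
\hat F(1_{W\setminus E_1}|b_0|)\lesssim(sm)^{-1/2}.
$$

For a fixed $g$ of exponential growth, Chebyshev's inequality gives

$$
|(\hat F-F_m)(w_mg)|\lesssim m^{-1/2},\qquad\|(\hat F-F_m)(w_mg\phi_1)\|\lesssim(s/m)^{1/2}. \tag{16}
$$

Since $w_mF_m=G$, expansion of the exponential yields

$$
\hat\mu g-Gg=(\hat F-F_m)(w_mg)+\langle G(g\phi_1),\hat\theta_1-\theta_{01}\rangle+o_p(m^{-1/2}). \tag{17}
$$

In particular, $\hat\mu g-Gg=O_p(m^{-2/5})$.

Let $H=(1,z')'$. The convex function $\eta\mapsto\hat\mu e^{\eta'H}-\eta'GH$ has gradient $O_p(m^{-2/5})$ at zero. Its Hessian is $G(HH')+o_p(1)$, uniformly on $|\eta|\le m^{-1/3}$. With probability tending to one it therefore has a unique minimizer $\eta=O_p(m^{-2/5})$. This proves that $\hat G=e^{\eta'H}\hat\mu$ exists.

Since $\hat GH=GH$ and $G(Hf^\perp)=0$,

$$
\hat Gf-Gf=\hat Gf^\perp=\hat\mu f^\perp+\eta'\hat\mu(Hf^\perp)+o_p(m^{-1/2})=\hat\mu f^\perp+o_p(m^{-1/2}).
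$$

With $\ell=(G(f^\perp\phi_1),0,c)$, we conclude that

$$
c'(\hat\gamma-\gamma)+\hat Gf-Gf=(\hat F-F_m)(w_mf^\perp)+\langle\ell,\hat\theta-\theta_0\rangle+o_p(m^{-1/2}). \tag{18}
$$

*(f) The bias.* Put $\psi_m=\psi M(T)/M_m(T)$, so that $P_m(\psi_mg)=P(\psi g)$ for all $g$. The ratio $M_m/M$ tends to one pointwise, and both it and its reciprocal have exponential growth, uniformly in $m$. Fix $\nu'\in(2,\nu)$. Hölder's inequality and dominated convergence give

$$
\|\psi_m\|_{L^{\nu'}(P_m)}+\|\psi\|_{L^{\nu'}(P_m)}\le C\|\psi\|_\nu,\qquad P_m(\psi_m-\psi)^2\to0,\qquad P_m\psi^2\to P\psi^2, \tag{19}
$$

where $\|\psi\|_\nu$ is the norm in $L^\nu(P)$. By (5) and (7),

$$
k\Gamma_m\psi_m=w_mf^\perp,\qquad \ell=P_m(\psi_m\Phi^0).
$$

Let $U$ map $\theta$ to $\langle\theta,\Phi\rangle\in L^2(P_m)$, so that $\Sigma=U^*U$. Then $\ell=U^*\psi_m+e$, where $e=P_m(1_{E^c}\psi_m\Phi^0)$. By (13) and (19), there is $\epsilon_0>0$ such that, for large $m$,

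$$
\|e\|\le\|\psi_m\|_{L^{\nu'}(P_m)}\,P_m(E^c)^{1/2-1/\nu'}\,(P_m\|\Phi^0\|^2)^{1/2}\le m^{-\epsilon_0}\|\psi\|_\nu .
$$

Put $\tau=(\Sigma+\lambda)^{-1}\ell$ and $v=U\tau$. The operators $(\Sigma+\lambda)^{-1}U^*$ and $U(\Sigma+\lambda)^{-1}U^*$ have norms at most $\lambda^{-1/2}$ and $1$. Also $m^{-\epsilon_0}/\lambda\to0$. Therefore

$$
\|\tau\|\le C\lambda^{-1/2}\|\psi\|_\nu,\qquad\|v\|_{L^2(P_m)}\le C\|\psi\|_\nu. \tag{20}
$$

By (9), (14) and (20), the bias term $\lambda\langle\tau,\theta_0\rangle$ is $o_p(m^{-1/2})$. Substituting (15) in (18) shows that the estimation error is

$$
(\hat F-F_m)(w_mf^\perp)+\langle\tau,\Delta\rangle+o_p(m^{-1/2})
=(\hat P-P_m)\{v+S_{\Gamma_m(\psi_m-v)}\}+o_p(m^{-1/2}). \tag{21}
$$

*(g) The limit.* We show that $P_m(v-\psi)^2\to0$. The vector $\tau$ minimizes

$$
J(\theta)=\|U\theta\|^2+\lambda\|\theta\|^2-2\langle\ell,\theta\rangle,
$$

and $J(\theta)-J(\tau)\ge\|U\theta-v\|^2$. Completing squares gives

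$$
J(\tau)\ge-P_m\psi_m^2-\|e\|^2/\lambda=-P\psi^2+o(1).
$$

The Gaussian reproducing kernel space consists of bounded functions. It is dense in $L^2(\mu)$ for every probability measure $\mu$ on $\mathbb R^d$ (Steinwart and Christmann, 2008, Theorem 4.63). Given $\epsilon>0$, choose $u=S_b+a(T)+g'D$, with $a$ and $b$ in that space, such that $P(u-\psi)^2\le\epsilon^2$.

There is a $\theta$ of fixed norm, with zero polynomial blocks, for which $U\theta=1_Eu$. For this $\theta$,

$$
J(\theta)\to Pu^2-2P(\psi u)\le\epsilon^2-P\psi^2 .
$$

It follows that $\limsup P_m(u-v)^2\le\epsilon^2$. As in (19), $P_m(u-\psi)^2\to P(u-\psi)^2$. Since $\epsilon$ is arbitrary,

$$
P_m(v-\psi)^2\to0,\qquad\langle\ell,(\Sigma+\lambda)^{-1}\ell\rangle=-J(\tau)\to P\psi^2. \tag{22}
$$

The function in braces in (21) thus differs from $\psi$ by $o(1)$ in $L^2(P_m)$. By independence of the strata, it can be replaced by $\psi$ at a cost of $o_p(m^{-1/2})$.

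By (5), $\mathrm E(\psi\mid T)=0$. The conditional law given $T$ does not depend on the tilt, so $\mathrm E\psi(\mathbf Z_i)=0$ for every $i$. Lyapunov's theorem applies by (19) and gives the normal limit.

Finally, part (e) gives $\|\hat\ell-\ell\|\lesssim s^{1/2}m^{-2/5}$. Also $\|\ell\|\lesssim1$ and $\|\hat\Sigma-\Sigma\|\lesssim sm^{-1/2}$. Consistency of the variance estimator follows from (9), (22) and the resolvent identity. ∎

### Proof of Theorem 3.2

Condition (C2) holds almost surely, so the expansion in Theorem 3.1 also holds unconditionally.

Consider the paths $(1+tb)G$, $(1+t\pi)\Pi$ and $\gamma+tg$. Here $b$ and $\pi$ are bounded, $b\perp\mathcal A$ in $L^2(G)$, and $\Pi\pi=0$. The log density of a stratum is continuously differentiable in $t$, with derivative bounded by $C(1+|D|)$ near zero. Hence the paths are differentiable in quadratic mean. Their scores have the form $S_b+a(T)+g'D$, and the derivative of the target is $G(f^\perp b)+c'g$. By (5), $\psi$ is an influence function.

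It remains to show that $\psi$ lies in the closed span of the scores. Varying only $\Pi$ gives the scores $\mathrm E\{\pi(\beta)\mid T\}$. Suppose that a centered $a(T)\in L^2(P)$ is orthogonal to all of them. Then

$$
\beta\mapsto G^k\{a(T)e^{\beta'T+\gamma'D}\}
$$

vanishes on the support of $\Pi$. This function is entire, by (6) and (C1), so it vanishes everywhere. Uniqueness of Laplace transforms gives $a(T)=0$.

The closed span therefore contains all centered functions of $T$. It then contains the coordinates of $D-PD$, and $S_b-PS_b$ for $b$ affine or as above. The span of these $b$ is dense in $L^2(F)$. Indeed, bounded functions are dense, and orthogonality to $\mathcal A$ in $L^2(G)$ imposes finitely many continuous linear constraints.

Thus $\psi$ is the efficient influence function. An estimator that is asymptotically linear with this influence function is regular and efficient (van der Vaart, 1998, Lemma 25.23). ∎

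### Proof of Theorem 3.3

We first check that (21) holds uniformly over $f=f_x$. The only stochastic bounds that depend on $f$ are those in (16), applied to $f_x$ times finitely many fixed functions. The orthants cut out at most $(mk+1)^d$ subsets of the data. By symmetrization and the subgaussian bound for Rademacher sums in a Hilbert space, taking the supremum over $x$ costs a factor $O(\sqrt{\log m})$. This is absorbed by $\lesssim$.

Use the semimetric $\varrho(x,y)=\|f_x-f_y\|_{L^{2\nu}(G)}$, whose covering numbers grow polynomially. The process $\sqrt m(\hat F-F_m)(w_mf_x^\perp)$ has polynomial uniform covering numbers and envelope $Ce^{C|z|}$. The variance of an increment is at most $C\varrho^2$. It is therefore asymptotically equicontinuous (van der Vaart and Wellner, 1996, Theorem 2.11.1).

The other term in (21) is

$$
\sqrt m\langle\tau,\Delta\rangle=\sqrt m(\hat P-P_m)(v-S_{\Gamma_mv}),
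$$

which is linear in $f$. For $f=f_x-f_y$, Lemma 3.1, (13) and (20) give

$$
\|v\|_{L^2(P_m)}\le C\varrho(x,y),\qquad\sup|v|\le C(s/\lambda)^{1/2}\varrho(x,y)\le\sqrt m\,\varrho(x,y).
$$

By Bernstein's inequality, the increments have exponential Orlicz norm at most $C\varrho(x,y)$. Chaining gives asymptotic equicontinuity (van der Vaart and Wellner, 1996, Theorem 2.2.4). Theorem 3.1 identifies the joint finite dimensional limits. ∎

### Proof of Proposition 4.1

Condition (C1) is immediate. The left side of (C3) equals $\inf_aP\{S_b-a(T)\}^2$. Both sides therefore change by bounded factors under a bounded change of density, as in Holley and Stroock (1987). So it suffices to consider $G^\circ$.

*Cases 1 and 2.* Fix $\beta$. Expand $b(Z_j)=\sum_nb_{jn}(Z_j)$ by degree in the Hermite or Charlier polynomials of the law of $Z_j$. Put $\pi_j=1/k$ in the normal case and $\pi_j=e^{C_j\gamma}/\sum_le^{C_l\gamma}$ in the Poisson case.

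The generating functions show that conditioning on $T$ sends an orthonormal polynomial of degree $n$ in $Z_j$ to $\pi_j^{n/2}$ times the corresponding polynomial in $T$. Hence

$$
\Big\|\mathrm E\Big(\sum_jb_{jn}\Bigm|T\Big)\Big\|^2\le\Big(\sum_j\pi_j^n\Big)\sum_j\|b_{jn}\|^2 .
$$

Different degrees remain orthogonal. Let $A_\alpha$ be the projection of $b$ onto $\mathcal A$ in $L^2(G_\alpha)$, and let $d_\alpha$ be the norm of the residual. Summing over $n$ gives

$$
\mathrm E_\beta\mathrm{Var}(S_b\mid T)\ge\Big(1-\sum_j\pi_j^2\Big)\sum_jd^2_{\beta+C_j\gamma}. \tag{23}
$$

For $\alpha$ in a bounded set, every $G_\alpha$ dominates the same measure $C^{-1}e^{-C|z|}G$. All the norms involved are uniformly equivalent on $\mathcal A$. Consequently

$$
\|b-A_{\alpha'}\|_{L^2(G_\alpha)}\le C(d_\alpha+d_{\alpha'}).
$$

Average the square of this over $\alpha=\beta+C_j\gamma$, with $\beta\sim\Pi$ and $j$ uniform. Choose $\alpha'$ so that $d_{\alpha'}^2$ does not exceed the average of $d_\alpha^2$. Then $F(b-A_{\alpha'})^2$ is at most a constant times that average. Integrating (23) over $\Pi$ proves (C3).

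*Case 3.* Since $Z$ is bounded, we may replace $P$ by $(G^\circ)^k$. Regard $b$ as a function of $x$, and put

$$
\mathcal Kb(x)=\mathrm E[\mathrm E\{b(X_1)\mid T\}\mid X_1=x].
$$

The sum of the other $k-1\ge d$ terms has a Lebesgue density, by the Vandermonde determinant. So the law of $T$ given $X_1=x$ is continuous in total variation. The dyadic averages of $\mathcal K$ therefore converge to $\mathcal K$ in operator norm on $L^\infty$. They are contractions on $L^1$, so by interpolation they also converge on $L^2$. Hence $\mathcal K$ is compact on $L^2$.

For centered $b$, we have $\mathrm E\,\mathrm{Var}(S_b\mid T)=k\langle b,(I-k\mathcal K)b\rangle$. By compactness, it suffices to show that this form vanishes only on polynomials of degree at most $d$.

If it vanishes, then $\sum_jb(x_j)$ is almost everywhere a function of $T$. Fix typical values of $x_{d+2},\dots,x_k$. Where $x_1,\dots,x_{d+1}$ are distinct, $T$ is a submersion in these variables. The vector field with coordinates $1/\prod_{l\ne j}(x_j-x_l)$, for $j,l\le d+1$, is tangent to its level sets. Thus, in the sense of distributions,

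$$
\sum_{j=1}^{d+1}\frac{b'(x_j)}{\prod_{l\ne j}(x_j-x_l)}=0 .
$$

Solve for $b'(x_1)$ and integrate against a test function of $x_2,\dots,x_{d+1}$. This shows that $b'$ is locally, and hence globally, a polynomial of degree less than $d$.

If $k\le d$, Newton's identities recover the unordered stratum from $T$. The left side of (C3) is then zero. ∎

### Proof of Proposition 4.2

The first inequality in (8) gives $I_*\ge I_c$. For the other bound, write

$$
D-S_b=g_1(Z_1)+g_2(Z_2),\qquad g_1(z)-g_2(z)=z.
$$

Fix $\beta$. By translation we may take $\beta=0$. Adding a common linear function to $g_1$ and $g_2$ does not affect the conditional variance given $T$. We may thus assume that their first Hermite coefficients sum to zero. The calculation leading to (23) then gives

$$
\mathrm E_\beta\mathrm{Var}(D-S_b\mid T)\ge\tfrac12\{\mathrm{Var}\,g_1(Z_1)+\mathrm{Var}\,g_2(Z_2)\}.
$$

Let $\varphi_1,\varphi_2$ be the $\mathcal N(\pm\gamma/2,1)$ densities. For all real $x,y$,

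$$
x^2\varphi_1+y^2\varphi_2\ge(x-y)^2\frac{\varphi_1\varphi_2}{\varphi_1+\varphi_2}.
$$

Apply this to the centered $g_1$ and $g_2$, and integrate over $z$ and then over $\Pi$. We obtain

$$
I_*\ge\frac12\inf_\alpha\int(z-\alpha)^2\frac{\varphi_1\varphi_2}{\varphi_1+\varphi_2}\,dz
=\sqrt{2/\pi}\;e^{-\gamma^2/8}\int x^2e^{-2x^2}\operatorname{sech}(\gamma x)\,dx .
$$

Since $D\sim\mathcal N(\gamma/2,1/2)$,

$$
I_c=\pi^{-1/2}e^{-\gamma^2/4}\int x^2e^{-x^2}\operatorname{sech}(\gamma x)\,dx .
$$

Both $e^{-x^2}$ and $\operatorname{sech}(\gamma x)$ are nonincreasing in $|x|$. Chebyshev's association inequality, with weight $x^2e^{-x^2}$, shows that the ratio of the two integrals over $x$ is at least $2^{-3/2}$. Hence $I_*/I_c\ge e^{\gamma^2/8}/2$. ∎
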